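\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ts}{T_{\mathrm{sim}}}
\newcommand{\pf}{\noindent\textbf{Proof. }}

\title{A sharp diameter threshold for deterministic termination of anonymous consensus in switching topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a fixed network, a bound on the diameter suffices to stop ratio consensus. For switching networks, Saraswat, Khatana, Patel and Salapaka use a bound $N$ on the number of nodes instead, and detect convergence with a delay of order $N$. We determine how far this can be improved when every communication graph has diameter at most a known constant $D$. The nodes are anonymous and deterministic, and they learn their out-degrees before broadcasting. No bound on the degrees is known. We prove that termination without a size bound is possible if and only if $D\le 3$ for undirected graphs, and if and only if $D\le 2$ for directed graphs. On networks of maximum out-degree $\Delta$, the optimal worst-case delay is then $\Theta(\Delta)$ for undirected diameter two, $\Delta\ln\Delta+O(\Delta)$ for directed diameter two, and $2\Delta\ln\Delta+O(\Delta)$ for undirected diameter three. It rises to $\Theta(\Delta^D)$ if all nodes must answer at the same instant. Above the threshold a size bound is needed, but for fixed $D$ and $\Delta\ge D$ the optimal delay is only $\Theta(\log N)$. For undirected graphs we determine it up to an additive term independent of $N$. The lower bounds allow unlimited messages and memory, and the delay occurs already on a fixed complete graph with equal initial values.
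\end{abstract}

\noindent\textbf{Keywords:} Distributed consensus $\cdot$ Switching topology $\cdot$ Termination detection $\cdot$ Anonymous networks $\cdot$ Lower bounds

\section{Introduction}

Sensor networks and teams of mobile agents often need the average of values held by their members. Push-sum, or ratio consensus \cite{kempe,dgh}, computes this average over links that may be directed and may change at every iteration \cite{no}. An agent needs no identifier for this, only the number of agents that receive its current message. The convergence is asymptotic, however. Before an agent acts on its estimate, it must establish that the estimate is accurate.

For a fixed graph, Yadav and Salapaka \cite{yadav} do this by propagating the largest and smallest estimates for as many iterations as the diameter. Saraswat, Khatana, Patel and Salapaka \cite{source} extend the method to switching, strongly connected graphs. They give an example with two undirected graphs of diameter three in which three iterations of propagation do not suffice. Indeed, propagation can take linear time when every graph has constant diameter; see, for instance, \cite{dinitz}. Their algorithm therefore relies on a bound $N$ on the number $n$ of nodes. Its delay is of order $N$, however small the actual network is.

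Later work gives stronger outputs from similar global information. In anonymous undirected networks, Di Luna and Viglietta \cite{dv} compute the exact average and terminate in $n+N-2$ rounds. They can replace $N$ by a bound on the propagation time, and they show that this information cannot simply be dropped. Castronuovo, Dennunzio and Margara \cite{cdm} obtain $O(n^2+N)$ rounds with short messages. They also use a bound on the diameter of each graph, but in networks with leaders. Unique identifiers \cite{klo} or a known positive number of leaders \cite{dv26} remove the need for $N$.

We return to the question raised by the example in \cite{source}. The example rules out one use of a diameter bound $D$. Does it rule out every use? If a degree bound $\Delta$ were also known, the Moore bound $n\le 1+\Delta+\dots+\Delta^D$ would supply $N$. But a node knows only the degrees that have been reported to it, and the short paths of each graph might pass through a node of enormous degree from which it has never heard. We find the exact diameter at which such a node can be kept hidden. The example of \cite{source} lies just on the side where termination is possible.

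\subsubsection*{Statement of contribution:}
All statements concern deterministic anonymous broadcast protocols that know $D$ and learn each out-degree before sending. Delay is counted from the instant at which the estimates of ratio consensus first agree to within the tolerance.
\begin{enumerate}
\item Termination without a size bound is possible exactly when $D\le3$ for undirected graphs and $D\le2$ for directed graphs (Theorem~\ref{thm:threshold}).
\item Below the threshold we find the optimal delay, with its leading constant in two of the three cases. Simultaneous termination is polynomially slower (Theorem~\ref{thm:below}).
\item Above the threshold, for fixed $D$ and $\Delta\ge D$, the linear dependence on $N$ can be reduced to a logarithmic one, and no further (Theorem~\ref{thm:above}).
\end{enumerate}
Table~\ref{tab} lists the bounds. One algorithm, which does not know $\Delta$, attains all of them.

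\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
\textit{Graphs} & \textit{Size bound} & \textit{Optimal delay} & \textit{Simultaneous}\\
\hline
undirected, $D=2$ & not needed & $\Theta(\Delta)$ & $\Theta(\Delta^2)$\\
directed, $D=2$ & not needed & $\Delta\ln\Delta+O(\Delta)$ & $\Theta(\Delta^2)$\\
undirected, $D=3$ & not needed & $2\Delta\ln\Delta+O(\Delta)$ & $\Theta(\Delta^3)$\\
\hline
undirected, $D\ge4$; directed, $D=3$ & needed & \multicolumn{2}{c|}{$\ln N/\ln(1+1/b)+O(1)$}\\
directed, $D\ge4$ & needed & \multicolumn{2}{c|}{$\Theta(\log N)$}\\
\hline
\end{tabular}
\caption{In the first three rows $\Delta\to\infty$, and either no size bound is given or $N\ge\Delta^D$. In the last two rows $D$ and $\Delta\ge D$ are fixed and $N\to\infty$. The integer $b$ is defined in (\ref{eq:par}).}
\label{tab}
\end{table}

Several ideas come from earlier work. The maximum-minimum test is that of \cite{yadav,source}. Stopping once the set of nodes heard from can no longer be growing is the idea behind counting with identifiers in \cite{klo}. Indistinguishability arguments for anonymous networks go back to Angluin \cite{angluin}. Our bound for simultaneous termination adapts the chain argument of Kuhn, Moses and Oshman \cite{kmo} to graphs of small diameter whose nodes know their degrees. The main new ingredients are the boundary inequality of Lemma~\ref{lem:boundary}, the growth estimates of Lemma~\ref{lem:depth}, and the graphs that match them.

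Section~\ref{sec2} defines the model, and Section~\ref{sec3} recalls ratio consensus and defines the delay. Section~\ref{sec4} develops the stopping rule. Section~\ref{sec5} proves the lower bounds and assembles the main theorems. Section~\ref{sec6} concludes.

\section{Definitions}\label{sec2}

Graphs have no loops or parallel edges. An undirected graph is a digraph that contains the reverse of each of its edges. The diameter is the largest directed distance between two nodes, so a graph of finite diameter is strongly connected.

Throughout, we fix a tolerance $\rho>0$, an integer $D\ge2$, a size bound $N\in\mathbb N\cup\{\infty\}$, and either the \emph{undirected} or the \emph{directed} setting. The value $N=\infty$ means that no size bound is given. (If $D=1$, every node hears all initial values in the first iteration.)

\begin{definition}(Admissible network)
A graph is admissible if its diameter is at most $D$ and, in the undirected setting, it is undirected. An admissible network is a sequence $\G(0),\G(1),\dots$ of admissible graphs on a set $\V$ of $n$ nodes, where $2\le n\le N$. We write $N^-(i,k)$ for the set of in-neighbors of $i$ in $\G(k)$, and $d_i(k)$ for its out-degree.
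\end{definition}

\begin{definition}(Protocol and view)
Node $i$ starts with a real input $x_i(0)$. Iteration $k$ leads from instant $k$ to instant $k+1$. In it, node $i$ learns $d_i(k)$, sends one common message to its out-neighbors, and receives the multiset of messages of its in-neighbors. Its view at instant $k$ consists of its input and the sequence of out-degrees and multisets obtained in earlier iterations. A protocol is a deterministic rule, common to all nodes, that chooses the message from the view and the current out-degree, and decides from the view whether to give an output or to halt. It may depend on $\rho$, $D$, $N$ and the setting.
\end{definition}

\begin{definition}(Correct and simultaneous protocols)
Let $\bar x=\frac1n\sum_i x_i(0)$. A protocol is correct if, on every admissible network and for all inputs, every node eventually gives exactly one output, and this output differs from $\bar x$ by less than $\rho$. A node may keep relaying messages after its output. A correct protocol is simultaneous if, in every execution, all nodes output and halt at one common instant.
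\end{definition}

The following quantities govern the results:
\begin{equation}\label{eq:par}
\kappa=\begin{cases}\lfloor D/2\rfloor-1&\text{(undirected)},\\ D-2&\text{(directed)},\end{cases}
\qquad
b(\Delta)=\sum_{j=1}^{\kappa}(\Delta-1)^j,
\qquad
\mu(\Delta)=\sum_{j=0}^{D}\Delta^j .
\end{equation}
We always take $\Delta\ge D$, and omit the argument $\Delta$ when it is clear. Note that $\mu\le2\Delta^D$, and that an admissible graph with out-degrees at most $\Delta$ has at most $\mu$ nodes. Also, $\kappa=b=0$ exactly for undirected $D\le3$ and directed $D=2$.

\section{Average Consensus and Detection Delay}\label{sec3}

We use ratio consensus with equal shares. Starting from $y_i(0)=1$, node $i$ computes
\begin{equation}\label{eq:ratio}
x_i(k+1)=\sum_{j\in N^-(i,k)\cup\{i\}}\frac{x_j(k)}{1+d_j(k)},\qquad
y_i(k+1)=\sum_{j\in N^-(i,k)\cup\{i\}}\frac{y_j(k)}{1+d_j(k)} .
\end{equation}
Put $r_i(k)=x_i(k)/y_i(k)$, $M(k)=\max_i r_i(k)$ and $m(k)=\min_i r_i(k)$. The next facts are standard.

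\begin{lemma}\label{lem:ratio}
On an admissible network, the intervals $[m(k),M(k)]$ are nested and contain $\bar x$, and their lengths tend to zero.
\end{lemma}
\pf
All $y_i(k)$ are positive, so $r_i(k+1)$ is a convex combination of the ratios at instant $k$. The sums of the $x_i$ and of the $y_i$ are conserved, so $\bar x=\frac1n\sum_i y_i(k)r_i(k)$ is such a combination too. Under (\ref{eq:ratio}), every ratio converges to $\bar x$ on any sequence of strongly connected digraphs \cite[Lemma 1]{no}.
\qed

\medskip
Let $\tau$ be the first instant with $M(\tau)-m(\tau)<\rho$. From this instant on, every ratio is a valid output.

\begin{definition}(Optimal delay)
The delay of an execution of a protocol is the instant of its last output minus $\tau$. Let $T(\Delta,N)$ be the infimum, over correct protocols, of the worst-case delay on admissible networks with all out-degrees at most $\Delta$. Define $\Ts(\Delta,N)$ in the same way over simultaneous protocols.
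\end{definition}

Clearly $T\le\Ts$. The protocols in this definition need not use ratio consensus. They must be correct on all admissible networks, including those with degrees larger than $\Delta$.

\section{Termination from a Diameter Bound}\label{sec4}

We first show that a node which has heard only of small degrees for long enough must have heard from every node. For this we follow the time-paths of \cite{source} backwards.

\begin{definition}(Cone)
Fix a node $i$ and instants $\ell\le t$. Let $S_0=\{i\}$, and for $j<\ell$ let $S_{j+1}$ consist of $S_j$ and its in-neighbors in $\G(t-1-j)$. The sequence $S_0,\dots,S_\ell$ is the cone of depth $\ell$ at $(i,t)$. It is $\Delta$-bounded if, for each $j<\ell$, all nodes of $S_{j+1}$ have out-degree at most $\Delta$ in $\G(t-1-j)$.
\end{definition}

Thus $S_j$ is the set of nodes whose information at instant $t-j$ can reach $i$ by instant $t$. The next lemma concerns one step of a cone. It makes no assumption on the degrees outside the cone.

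\begin{lemma}\label{lem:boundary}
In an admissible graph, let $S$ be a nonempty set of nodes, let $B$ be the set of its in-neighbors outside $S$, and let $W=\V\setminus(S\cup B)$. Suppose that $W\neq\emptyset$ and that all nodes of $S\cup B$ have out-degree at most $\Delta$. Then
\[
|S|\le \mu+b\,|B| .
\]
\end{lemma}
\pf
No edge goes from $W$ to $S$. Hence a shortest path from $W$ to a node $v\in S$ first steps into $B$ and then takes some number $\lambda(v)\ge1$ of steps inside $S\cup B$. We use repeatedly that a node of $S\cup B$ reaches at most $\mu$ nodes by paths of length at most $D$ that avoid $W$.

Suppose the setting is undirected. After a shortest path from $W$ enters $B$, it has at most $\Delta-1$ choices at each step, because it does not reverse its previous edge. So at most $b|B|$ nodes of $S$ have $\lambda\le\kappa$. A path through $W$ between two nodes with $\lambda>\kappa$ has length at least $2(\kappa+2)>D$. Thus any one such node reaches all the others within $D$ steps while avoiding $W$, and there are at most $\mu$ of them.

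Suppose next that the setting is directed and every node of $S\cup B$ has an out-neighbor in $W$. Again each step inside $S\cup B$ has at most $\Delta-1$ choices, so at most $b|B|$ nodes have $\lambda\le\kappa$. Fix $u\in S$. A path from $u$ through $W$ to a node with $\lambda>\kappa$ has length at least $1+(\kappa+2)>D$. Hence there are at most $\mu$ such nodes.

In the remaining case some $u\in S\cup B$ has no out-neighbor in $W$. A path from $u$ through $W$ to a node with $\lambda\ge\kappa$ has length at least $2+(\kappa+1)>D$, so there are at most $\mu$ such nodes. At most $|B|\sum_{j=2}^{\kappa}\Delta^{j-1}$ nodes have $\lambda<\kappa$. This is at most $b|B|$, since $(1-1/\Delta)^j\ge1-j/\Delta\ge1/\Delta$ for $j\le\kappa<\Delta$.
\qed

\medskip
Let $\Lambda(\Delta)$ be the least $\ell\ge1$ such that every $\Delta$-bounded cone of depth $\ell$, in every admissible network, has $S_\ell=\V$. This function is nondecreasing in $\Delta$.

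\begin{lemma}\label{lem:depth}
The following bounds hold. Parts (a)--(c) hold for every $N\le\infty$, with absolute implied constants.
\begin{enumerate}
\item[(a)] For undirected $D=2$, $\Lambda(\Delta)\le\Delta+1$.
\item[(b)] For directed $D=2$, $\Lambda(\Delta)\le\Delta\ln\Delta+O(\Delta)$.
\item[(c)] For undirected $D=3$, $\Lambda(\Delta)\le2\Delta\ln\Delta+O(\Delta)$.
\item[(d)] For $\kappa\ge1$ and $N<\infty$, $\Lambda(\Delta)\le\mu+\lceil\ln N/\ln(1+1/b)\rceil$.
\end{enumerate}
\end{lemma}
\pf
Take a $\Delta$-bounded cone with $S_\ell\ne\V$. We bound $\ell$. Put $s_j=|S_j|$, and for $j<\ell$ put
\[
B_j=S_{j+1}\setminus S_j,\qquad W_j=\V\setminus S_{j+1},\qquad a_j=|B_j|,\qquad \omega_j=|W_j| .
\]
Then $\omega_j\ge1$, and $a_j\ge1$ by strong connectivity. In particular $s_j\ge j+1$. In cases (a)--(c), Lemma~\ref{lem:boundary} gives $s_j\le2\Delta^D$ for all $j<\ell$. Adjacency at step $j$ refers to $\G(t-1-j)$.

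(a) A node of $S_j$ and a node of $W_j$ have a common neighbor, which must lie in $B_j$. So every node is in $B_j$ or adjacent to it, and $n\le(\Delta+1)a_j$. Hence $n>s_\ell>\ell n/(\Delta+1)$, which gives $\ell<\Delta+1$.

(b) Every node of $S_j$ is reached from $W_j$ in two steps, so it has an in-neighbor in $B_j$. Thus $s_j\le\Delta a_j$, that is, $s_{j+1}\ge(1+1/\Delta)s_j$. If $\ell\ge\Delta$, then
\[
\Delta(1+1/\Delta)^{\ell-\Delta}\le s_{\ell-1}\le2\Delta^D .
\]
Since $\ln(1+1/\Delta)\ge1/(\Delta+1)$, we obtain
\begin{equation}\label{eq:easy}
\ell\le\Delta+(\Delta+1)\ln(2\Delta^{D-1}).
\end{equation}

(c) If $s_j\le\Delta a_j$ for all $j<\ell$, then (\ref{eq:easy}) holds as before and we are done. Otherwise consider any step with $s_j>\Delta a_j$. Let $U$ be the set of nodes of $S_j$ with no neighbor in $B_j$, so that $|U|\ge s_j-\Delta a_j>0$. A path of length at most three from $v\in W_j$ to $u\in U$ must have the form $v,p,p',u$ with $p\in B_j$ and $p'\in S_j$. Each $p$ allows at most $\Delta^2/4$ pairs $(v,p')$. Therefore
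\[
\omega_j\le\Delta a_j\qquad\text{and}\qquad \omega_j\,(s_j-\Delta a_j)\le a_j\Delta^3/4 .
\]
The first inequality gives $n=s_j+a_j+\omega_j<3s_j\le6\Delta^3$. The second then gives
\[
1\le\Delta\frac{a_j}{s_j}+\frac{\Delta^3}{4s_j}\,\frac{a_j}{\omega_j}\le\Delta\frac{a_j}{s_j}+\frac{\Delta^3}{n}\,\frac{a_j}{\omega_j}.
\]
With $\theta=\min\{1,\Delta^2/n\}$, this inequality and $\omega_j\le\Delta a_j$ together yield
\begin{equation}\label{eq:two}
\frac{a_j}{s_j}+\theta\,\frac{a_j}{\omega_j}\ge\frac1\Delta .
\end{equation}
Inequality (\ref{eq:two}) is trivial when $s_j\le\Delta a_j$, so it holds for all $j<\ell$.

The indices with $s_j\ge\Delta$ and $\omega_j\ge\Delta$ form an interval $J$ that omits at most $2\Delta$ indices. We may assume that $J\ne\emptyset$. Since $s_j+a_j=s_{j+1}$, $\omega_j=n-s_{j+1}$ and $\omega_j+a_j=n-s_j$, telescoping gives
\[
\sum_{j\in J}\ln\Big(1+\frac{a_j}{s_j}\Big)\le\ln\frac n\Delta,\qquad
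\sum_{j\in J}\ln\Big(1+\frac{a_j}{\omega_j}\Big)\le\ln\frac n\Delta .
\]
As $n<6\Delta^3$, only $O(\sqrt\Delta\ln\Delta)$ indices of $J$ have $a_j/s_j$ or $a_j/\omega_j$ larger than $\Delta^{-1/2}$. Sum (\ref{eq:two}) over the other indices of $J$, using $z\le(1+\Delta^{-1/2})\ln(1+z)$ for $0\le z\le\Delta^{-1/2}$. This gives
\[
\ell\le O(\Delta)+(\Delta+\sqrt\Delta)\,(1+\theta)\ln(n/\Delta).
\]
It remains to check that $(1+\theta)\ln(n/\Delta)\le2\ln\Delta+O(1)$. This is clear for $n\le\Delta^2$. Otherwise $n=\Delta^2e^\xi$ with $0<\xi<\ln(6\Delta)$, and
\[
(1+\theta)\ln(n/\Delta)=\ln\Delta+\big(\xi+e^{-\xi}\ln\Delta\big)+\xi e^{-\xi}.
\]
The last term is at most $1$. The middle term is convex in $\xi$ and is at most $\ln\Delta+O(1)$ at both ends of the range. This proves (c).

(d) Lemma~\ref{lem:boundary} gives $s_{j+1}-\mu\ge(1+1/b)(s_j-\mu)$ for $j<\ell$. If $\ell\ge\mu$, then $s_\mu-\mu\ge1$, and hence $N>s_\ell>(1+1/b)^{\ell-\mu}$.
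\qed

\subsection{Degree-Adaptive Maximum-Minimum Protocol}

Algorithm~\ref{alg} starts a new maximum-minimum propagation at every instant $s$, in registers $z_i^s$ and $w_i^s$. It also propagates the largest out-degree heard of, $\delta_i$, which tells the node how old a propagation must be before it can be trusted. A further register $f_i$ carries a proposed halting instant. The algorithm has an \emph{early} version and a \emph{simultaneous} version, which differ only in when the output is given. Any nondecreasing integer upper bound on $\Lambda$ may be used in place of $\Lambda$.

\begin{algorithm}[h]
\DontPrintSemicolon
\textbf{Input:} $x_i(0)$, $\rho$, $D$, $N$\;
\textbf{Initialize:} $y_i(0):=1$; $\delta_i:=D$; $f_i:=\infty$; $z_i^0:=w_i^0:=x_i(0)$\;
\For{$k=0,1,2,\dots$}{
$\delta_i:=\max\{\delta_i,d_i(k)\}$\;
broadcast the two shares in (\ref{eq:ratio}), $\delta_i$, $f_i$ and $(z_i^s,w_i^s)_{s\le k}$\;
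update $x_i$ and $y_i$ by (\ref{eq:ratio})\;
replace $\delta_i$ and each $z_i^s$ by the maximum of its own and the received values\;
replace $f_i$ and each $w_i^s$ by the minimum of its own and the received values\;
$t:=k+1$; \ $z_i^t:=w_i^t:=r_i(t)$; \ $s:=t-\Lambda(\delta_i)$\;
\If{$s\ge0$ and $z_i^s-w_i^s<\rho$}{
$f_i:=\min\{f_i,\ t+\mu(\delta_i)\}$\;
in the early version, output $r_i(t)$ if no output has been given\;
}
\If{$t=f_i$}{output $r_i(t)$ if no output has been given, and halt\;}
}
\caption{Termination of ratio consensus from a diameter bound (at node $i$)}
\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Suppose that $\kappa=0$ or $N<\infty$. Both versions of Algorithm~\ref{alg} are correct. If all out-degrees are at most $\Delta$, then all nodes halt at a common instant $f$ with
\[
n\le f\le\tau+\Lambda(\Delta)+\mu(\Delta),
\]
and in the early version all outputs are given by instant $\tau+\Lambda(\Delta)$. Consequently $T\le\Lambda$ and $\Ts\le\Lambda+\mu$.
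\end{theorem}
\pf
By Lemma~\ref{lem:depth}, $\Lambda$ is finite. Consider first the execution with halting disabled.

Suppose that node $i$ passes the test at instant $t$ with $\delta_i=\delta$. Put $\ell=\Lambda(\delta)$ and $s=t-\ell$. Every out-degree in the definition of a bounded cone at $(i,t)$ has been propagated to $i$. So the cone of depth $\ell$ is $\delta$-bounded, and $S_\ell=\V$. This has two consequences. First, $z_i^s=M(s)$ and $w_i^s=m(s)$. Hence $s\ge\tau$, and every ratio at instant $t$ or later is a valid output. Second, all out-degrees of $\G(s)$ are at most $\delta$, so $n\le\mu(\delta)$.

At instant $\tau+\Lambda(\Delta)$ every node has $\delta_i\le\Delta$, and so it uses an index $s\ge\tau$. It passes the test, because $z_i^s-w_i^s\le M(s)-m(s)<\rho$.

Let $f$ be the smallest halting instant ever proposed. The preceding paragraph gives $f\le\tau+\Lambda(\Delta)+\mu(\Delta)$. The proposal $f$ is made at least $n$ iterations before instant $f$. By strong connectivity it reaches a new node in every iteration until all nodes have it. Thus every node has $f_i=f$ at instant $f$, and no node meets the halting condition earlier. Enabling halting therefore changes nothing before instant $f$, and all nodes halt there.
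\qed

\begin{corollary}\label{cor:exact}
Suppose that $\kappa=0$ or $N<\infty$. The exact average can be computed, with simultaneous termination by instant $2(\Lambda(\Delta)+\mu(\Delta))$ on networks with out-degrees at most $\Delta$.
\end{corollary}
\pf
Viglietta \cite[Section 3.3]{vig} gives a non-terminating protocol for anonymous networks that are strongly connected at every iteration and whose nodes learn their out-degrees. Its estimates equal $\bar x$ from instant $2n-2$ on. Run it together with a copy of Algorithm~\ref{alg} on zero inputs, for which $\tau=0$. The copy yields a common instant $f\ge n$. All nodes output their estimates and halt at instant $2f$.
\qed

\begin{remark}
The list $(z_i^s,w_i^s)$ can be replaced by one counter, in the spirit of the local test of \cite{xie}. Let $c_i(0)=0$. Set $c_i(k+1)=0$ if $|r_j(k)-r_i(k)|\ge\rho/D$ for some $j\in N^-(i,k)$. Otherwise let $c_i(k+1)$ be one more than the minimum of $c_j(k)$ over $j\in N^-(i,k)\cup\{i\}$. Use the test $c_i(t)>\ell$, where $\ell=\Lambda(\delta_i)$. If it passes, all nodes of $S_\ell=\V$ have positive counters at instant $t-\ell$. The diameter bound then gives $M-m<\rho$ at instant $t-\ell-1$. Conversely, if $M(\tau')-m(\tau')<\rho/D$, then $c_i(\tau'+j)\ge j$ for all $i$ and $j$. So the time bounds of Theorem~\ref{thm:alg} hold with $\tau'+1$ in place of $\tau$, and each message carries only three integers besides the two shares.
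\end{remark}

\section{Lower Bounds}\label{sec5}

Fix a correct protocol and a degree $\Delta<N$. Run the protocol on the fixed complete graph $K_{\Delta+1}$ with all inputs zero. All nodes have the same view $\sigma_k$ at instant $k$, so they output at the same instant $t^*$. The output is less than $\rho$. Here $\tau=0$, so $t^*$ is the delay of this execution. All our lower bounds are bounds on $t^*$.

\begin{definition}(Screen)
Let $S\subseteq S'\subseteq\V$. An $(S,S')$-screen is an admissible graph on $\V$ in which every node of $S'$ has out-degree exactly $\Delta$, and every node of $S$ has exactly $\Delta$ in-neighbors, all of them in $S'$. For a given $n=|\V|$, we write $s\to s'$ if a screen exists with $|S|=s$ and $|S'|=s'$.
\end{definition}

\begin{lemma}\label{lem:screen}
If $s_0\to s_1\to\dots\to s_\ell$ on $n\le N$ nodes, with $s_0\ge1$ and $s_\ell\le n/2$, then $t^*>\ell$.
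\end{lemma}
\pf
Choose nested sets $S_0\subseteq\dots\subseteq S_\ell$ of these sizes. For $k<\ell$ let $\G(k)$ be an $(S_{\ell-k-1},S_{\ell-k})$-screen, and let all later graphs be complete. Give input $0$ to $S_\ell$ and input $4\rho$ to the other nodes, so that $\bar x\ge2\rho$.

We claim that every node of $S_{\ell-k}$ has view $\sigma_k$ at instant $k\le\ell$. This holds for $k=0$. If it holds for some $k<\ell$, all these nodes have out-degree $\Delta$ and send the message that is sent in $K_{\Delta+1}$. Each node of $S_{\ell-k-1}$ receives exactly $\Delta$ copies of it and nothing else, which proves the claim for $k+1$. If $t^*\le\ell$, a node of $S_0$ therefore outputs a value less than $\rho$, and this is incorrect.
\qed

\medskip
To count the steps of such chains we use the following fact, which is immediate by induction for $\beta>0$ and $c\ge0$:
\begin{equation}\label{eq:rec}
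s_{j+1}\le(1+1/\beta)s_j+c\ \text{ for all } j
\quad\Longrightarrow\quad
s_j+c\beta\le(s_0+c\beta)(1+1/\beta)^j .
\end{equation}

\subsection{Screens above the Threshold}

When $\kappa\ge1$, a single node outside $S'$ can supply all the short paths.

\begin{proposition}\label{prop:above}
Consider undirected $D\ge4$ or directed $D=3$. For fixed $D$ and $\Delta$, and finite $N$,
\[
t^*\ge\frac{\ln N}{\ln(1+1/b)}-O(1).
\]
\end{proposition}
\pf
Take $n=N$. For $s\ge\Delta b$ put $a=2\lceil s/(2b)\rceil$ and $s'=a(b+1)$. We show that $s\to s'$ whenever $s'\le n/2$.

Arrange $S'$ as $a$ complete $(\Delta-1)$-ary trees of depth $\kappa$. They have $ab\ge s$ nodes other than the roots; let $S$ be any $s$ of these. The total number of leaves is even and at least $\Delta$, so we can place an undirected $(\Delta-1)$-regular graph on the leaves. Choose a node $h\notin S'$.

In the undirected setting, join $h$ to every root and to every other node outside $S'$. All nodes of $S'$ now have degree $\Delta$, and only the roots have a neighbor outside $S'$. Every node is within distance $\kappa+1$ of $h$, so the diameter is at most $2\kappa+2\le D$.

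In the directed setting $\kappa=1$. Direct the tree edges from the roots to the leaves. Add an edge to $h$ from every other node, and edges from $h$ to the roots and to the other nodes outside $S'$. Every node of $S'$ has out-degree $\Delta$. Every leaf has $\Delta$ in-neighbors, all in $S'$. Every other node reaches $h$ in one step, and $h$ reaches every node within two, so the diameter is at most three.

We have $s'\le(1+1/b)s+2(b+1)$. Starting from $s_0=\Delta b$, (\ref{eq:rec}) shows that the sizes remain at most $N/2$ for $\ln N/\ln(1+1/b)-O(1)$ steps. Lemma~\ref{lem:screen} completes the proof.
\qed

\subsection{Screens below the Threshold}

When $\kappa=0$, the short paths between nodes of $S$ must stay inside $S'$. We obtain them from a standard circulant construction.

\begin{lemma}\label{lem:circ}
Let $d\ge2D$ and $q=\lfloor d/(2D)\rfloor$, and let $s$ be even with $d<s\le2q^D$. There is an undirected $d$-regular graph on $\mathbb Z_s$ of diameter at most $D$. If $D=2$, it can be chosen so that, for every interval $I$ of at least $2q$ consecutive residues, each node lies in $I$ or has a neighbor in $I$.
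\end{lemma}
\pf
Take the integers in $[1,s/2)$ of the form $iq^j$ with $1\le i\le q$ and $0\le j<D$. There are at most $Dq\le\lfloor d/2\rfloor$ of them. Since $s/2-1\ge\lfloor d/2\rfloor$, they can be extended to a set $A$ of exactly $\lfloor d/2\rfloor$ integers in $[1,s/2)$. Join each $v$ to $v\pm a$ for $a\in A$, and also to $v+s/2$ if $d$ is odd. This graph is $d$-regular.

Every integer in $[1,s/2]$ can be written as $i_0+i_1q+\dots+i_{D-1}q^{D-1}$ with $1\le i_0\le q$ and $0\le i_j<q$ for $j\ge1$. Each nonzero term is less than $s/2$ and so lies in $A$. Hence the diameter is at most $D$.

If $D=2$, all multiples of $q$ in $(-s/2,s/2)$ lie in $\{0\}\cup\pm A$. Their cyclic gaps in $\mathbb Z_s$ are at most $2q$. So every translate of this set meets $I$.
\qed

\begin{proposition}\label{prop:log}
Consider directed $D=2$ or undirected $D=3$, and let $N\ge\Delta^D$. Then
\[
t^*\ge(D-1)\Delta\ln\Delta-O(\Delta).
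\]
\end{proposition}
\pf
We may assume that $\Delta$ is large. Put $n=\Delta^D$, $d=\Delta-1$ and $q=\lfloor d/(2D)\rfloor$. Let $s$ be even with $2d\le s\le2q^D$, and put $a=2\lceil s/(2d)\rceil$. Then $d/2\le s/a\le d$ and $s+a\le4q^D\le n/4$. We show that $s\to s+a$.

Partition $\V$ into sets $S$, $B$ and $W$ with $|S|=s$ and $|B|=a$, and fix $h\in W$. Place the $d$-regular graph of Lemma~\ref{lem:circ} on $S$. Split $S$ into $a$ intervals whose lengths differ by at most one. These lengths lie between $\lfloor d/2\rfloor$ and $d$. Assign one interval to each node of $B$. Give that node an edge to every node of its interval, an edge to $h$, and further edges into $W$ until it has exactly $\Delta$.

For undirected $D=3$, make these edges undirected and make $W$ a clique. The node $h$ is adjacent to all other nodes outside $S$ and is within distance two of every node of $S$. So two nodes that are not both in $S$ are within distance three. Two nodes of $S$ are within distance three by Lemma~\ref{lem:circ}.

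For directed $D=2$, add an edge from every node of $S$ to $h$, and edges from every node of $W$ to all other nodes outside $S$. Any node reaches any node outside $S$ within two steps through $h$. A node of $S$ is reached within two steps from $W$ through $B$, and from $S$ by Lemma~\ref{lem:circ}. It is also reached within two steps from each node of $B$, by the same lemma, because each interval has length at least $\lfloor d/2\rfloor\ge2q$.

In both cases every node of $S$ has in-degree and out-degree $d+1=\Delta$, and its in-neighbors lie in $S\cup B$. So the graph is an $(S,S\cup B)$-screen.

The new size $s+a$ is even and at most $(1+1/d)s+2$. Starting from $s_0=2d$, (\ref{eq:rec}) gives $s_j\le4d\,e^{j/d}$. The step from $s_j$ is therefore available as long as
\[
j\le d\ln\frac{q^D}{2d}=(D-1)\Delta\ln\Delta-O(\Delta).
\]
Lemma~\ref{lem:screen} completes the proof.
\qed

\begin{proposition}\label{prop:lin}
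Consider undirected $D=2$, and let $N\ge4\Delta$. Then $t^*\ge\Delta/36-O(1)$.
\end{proposition}
\pf
Let $\Delta$ be large and $n=4\Delta$. We show that $s\to s+36$ for every even $s$ with $\Delta\le s\le2\Delta-36$. The claim then follows from Lemma~\ref{lem:screen}.

Partition $\V$ into $S$, $B=\{p_{ij}:1\le i,j\le6\}$ and $W$, with $|S|=s$. Place on $S$ a $(\Delta-6)$-regular graph of diameter at most two, given by Lemma~\ref{lem:circ}. Make each of $B$ and $W$ a clique. Split each of $S$ and $W$ into six parts whose sizes differ by at most one. Join $p_{ij}$ to the $i$th part of $S$ and to the $j$th part of $W$. Its degree is now at most $37+4\Delta/6\le\Delta$. Add edges from it to $W$ until its degree is exactly $\Delta$.

Every node of $S$ has degree $\Delta$ and no neighbor in $W$. A node of $S$ and a node of $W$ have a common neighbor $p_{ij}$. Every node outside the clique $B$ has a neighbor in it. Hence the diameter is at most two, and the graph is an $(S,S\cup B)$-screen.
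\qed

\subsection{Simultaneous Termination}

The views in $K_{\Delta+1}$ also occur in a regular graph with $n=\Omega(\Delta^D)$ nodes. We show that simultaneous termination takes $\Omega(n)$ iterations there. As in \cite{kmo}, we change one edge at a time and keep each change from some node. In our model a change of degree is announced at once to all neighbors, so the graphs in the argument must have small diameter and also moderate degrees.

\begin{proposition}\label{prop:sim}
Fix $D\ge2$ and either setting. Let $\Delta$ be sufficiently large and $N\ge\Delta^D$. If the protocol is simultaneous, then
\[
t^*>\frac1{1560}\Big\lfloor\frac{\Delta}{2D}\Big\rfloor^D .
\]
\end{proposition}
\pf
Let $|\V|=n=2\lfloor\Delta/(2D)\rfloor^D\le N$, and suppose that $t^*\le n/3120$. Call a graph on $\V$ \emph{thin} if it is undirected, has diameter at most $D$, and has all degrees at most $n/16$. For large $\Delta$, Lemma~\ref{lem:circ} gives a thin $\Delta$-regular graph $C$.

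\emph{Step 1: hiding a set.} Let $X\subseteq\V$ with $|X|\le n/2$, and let $\ell\le t^*$. We construct $\ell$ thin graphs along which information starting in $X$ fails to reach some node.

Divide $\V$ into $40$ groups of size at most $\lceil n/40\rceil$. In each iteration choose $780$ distinct nodes that have not yet been reached, one for each pair of groups, and call them hubs. Join each hub to all other nodes of its two groups. Any two nodes lie in the union of some pair of groups, so the diameter is at most two. All degrees are at most $2\lceil n/40\rceil+780$, which is at most $n/16$ for large $n$. Every neighbor of a reached node is a hub, so at most $780$ new nodes are reached in each iteration. At most $n/2+780\,t^*\le3n/4$ nodes are reached in total. Hence the hubs can always be chosen, and some node remains unreached.

\emph{Step 2: a connected family.} Let $\F$ consist of the undirected graphs on $\V$ that have all degrees at most $n/8$ and contain a thin spanning subgraph. These graphs are admissible. Any $G\in\F$ can be turned into any $G'\in\F$ by single edge changes within $\F$. To see this, let $H\subseteq G$ and $H'\subseteq G'$ be thin. Delete edges down to $H$, add edges up to $H\cup H'$, delete edges down to $H'$, and add edges up to $G'$.

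\emph{Step 3: every sequence stops at $t^*$.} Call a sequence of $t^*$ graphs from $\F$ \emph{good} if, with zero inputs, all nodes output at instant $t^*$. Every such sequence extends to an admissible network. As the protocol is simultaneous, the view of any one node at instant $t^*$ determines whether the sequence is good.

We show by downward induction on $k$ that goodness depends only on the first $k$ graphs. This is trivial for $k=t^*$. Assume it for $k+1$, and fix $\G(0),\dots,\G(k-1)$. Goodness is then a function of $\G(k)$ alone. By Step 2, it suffices to compare two choices of $\G(k)$ that differ in a single edge $uv$.

Let $X$ be the union of the neighborhoods of $u$ and $v$ in the larger of the two graphs. Then $u,v\in X$ and $|X|\le n/4$. A node outside $X$ has the same neighbors in both graphs, and these neighbors have the same degrees and views. So its view at instant $k+1$ is the same under both choices. Continue both sequences with the $t^*-k-1$ graphs that Step 1 gives for $X$. An unreached node has the same view at instant $t^*$ in both executions. Hence both sequences are good or neither is, which completes the induction.

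On the constant sequence $C$ all nodes have the views $\sigma_k$, so this sequence is good. The case $k=0$ now shows that every sequence is good.

\emph{Step 4: contradiction.} Choose $X$ with $|X|=n/2$, and take the $t^*$ graphs that Step 1 gives for $X$. With zero inputs, an unreached node outputs a value less than $\rho$ at instant $t^*$. Its view does not change if the inputs on $X$ are raised to $4\rho$. But then $\bar x=2\rho$, and the output is incorrect.
\qed

\subsection{The Threshold and the Optimal Delays}

\begin{theorem}\label{thm:threshold}
Let $N=\infty$. In the model of Section~\ref{sec2}, a correct protocol exists if and only if $D\le3$ in the undirected setting, and if and only if $D\le2$ in the directed setting. When one exists, the exact average can also be computed with simultaneous termination.
\end{theorem}
\pf
For $\kappa=0$ apply Theorem~\ref{thm:alg} and Corollary~\ref{cor:exact}. Let $\kappa\ge1$ and fix $\Delta\ge D$. A protocol that is correct for $N=\infty$ is correct for every finite $N$. In the directed setting it is also correct for the diameter bound three. Its output instant $t^*$ on $K_{\Delta+1}$ is finite, which contradicts Proposition~\ref{prop:above} for large $N$.
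\qed

\begin{theorem}\label{thm:below}
Let $\kappa=0$. As $\Delta\to\infty$, uniformly for $\Delta^D\le N\le\infty$,
\[
T(\Delta,N)=\begin{cases}
\Theta(\Delta)&\text{for undirected }D=2,\\
\Delta\ln\Delta+O(\Delta)&\text{for directed }D=2,\\
2\Delta\ln\Delta+O(\Delta)&\text{for undirected }D=3,
\end{cases}
\qquad\text{and}\qquad \Ts(\Delta,N)=\Theta(\Delta^D).
\]
\end{theorem}
\pf
The upper bounds follow from Theorem~\ref{thm:alg} and Lemma~\ref{lem:depth}(a)--(c). The lower bounds are Propositions~\ref{prop:log}, \ref{prop:lin} and~\ref{prop:sim}.
\qed

\begin{theorem}\label{thm:above}
Let $\kappa\ge1$, fix $D$ and $\Delta\ge D$, and let $N\to\infty$. Then $T(\Delta,N)$ and $\Ts(\Delta,N)$ are both $\Theta(\log N)$. In the undirected setting, and in the directed setting with $D=3$, both equal
\[
\frac{\ln N}{\ln(1+1/b(\Delta))}+O(1).
\]
The implied constants depend on $D$ and $\Delta$.
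\end{theorem}
\pf
The upper bounds follow from Theorem~\ref{thm:alg} and Lemma~\ref{lem:depth}(d). The lower bounds follow from Proposition~\ref{prop:above}. For directed $D\ge4$ we apply that proposition with the diameter bound three.
\qed

\begin{remark}
Every network has out-degrees at most $n-1$, and our lower bounds occur on complete graphs. So for $N=\infty$, Theorem~\ref{thm:below} also gives the optimal worst-case delay in terms of the unknown size $n$. For example, for undirected diameter three it is $2n\ln n+O(n)$, and it is $\Theta(n^3)$ for simultaneous protocols.
\end{remark}

\section{Conclusions}\label{sec6}

For deterministic anonymous nodes that know their out-degrees, a bound on the diameter of each graph can replace the size bound of \cite{source} up to diameter three in undirected networks and diameter two in directed networks. For larger diameters it cannot, but at fixed diameter and degree it reduces the cost of a loose size bound from linear to logarithmic. In each case a maximum-minimum test whose waiting time follows the observed degrees has a worst-case delay of the optimal order. We have not determined the leading constants for undirected diameter two, for simultaneous termination below the threshold, or for directed diameter at least four. Randomized protocols are not covered by our lower bounds.

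\end{document}
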